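\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}

\title{Sharp Noise-to-State Bounds for Online Identification-based\\ Policy Iteration with Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online identification-based policy iteration addresses the linear quadratic regulator (LQR) problem for an unknown plant by taking one recursive least squares step and one policy iteration step per sample. We ask how large the plant state can become under adversarial noise while the algorithm itself behaves well, in the sense that its model estimates stay bounded and its cost kernels stay positive definite and bounded. With persistently exciting data and noise of $\ell_2$ norm $L$, the state is at most $\exp(O(L^{2/3}))$. The exponent $2/3$ is attained by a two-state plant, with the algorithm started at the true model and the optimal gain. More generally, if the information matrix grows at least like $t^\kappa$, $0\le\kappa\le1$, the sharp exponent is $2/(2+\kappa)$. With persistent excitation and noise bounded point-wise by $L$, the state is bounded in mean square and is at most $e^{O(L)}\sqrt t$. Separate examples show that neither factor can be improved. The two-state example also shows that least squares with exact certainty-equivalent LQR can fail to have a finite $\ell_2$ gain, even with projection onto a compact convex set of controllable models. Finally, if the plant lies in a known compact convex set of stabilizable models, projection followed by a slow first-order filter gives a finite $\ell_2$ gain without any assumption on the iterates or the excitation.
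\end{abstract}

\section{Introduction}
Indirect data-driven control estimates a model and designs a controller for it. When both tasks run online, three dynamical systems are coupled: the estimator, the design iteration and the plant. This article studies how much good behavior of the first two tells us about the third.

We consider the scheme of Song and Iannelli \cite{SI24,SI25}, called ORLS+PI, which couples recursive least squares (RLS) with policy iteration (PI) \cite{Hewer} for the linear quadratic regulator (LQR). For point-wise bounded and for energy bounded noise, \cite{SI25} gives input-to-state stability bounds on the model estimate and the cost kernel. These bounds assume either that the data are bounded or that the estimation error is always small. The authors point out that they cannot otherwise ensure bounded data on-policy, that is, when the gain being learned is applied to the plant. This suggests a question. \emph{Suppose that the estimates and kernels do stay bounded and that the data are persistently exciting. Is the plant state then bounded, and by what function of the noise?}

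Recent on-policy guarantees do not reach this regime. They are local \cite{Sforni}, or they require a large signal-to-noise ratio at all times \cite{Zhao,Bhole}, or a small correlation between noise and data \cite{Rantzer}. Classical robust designs modify least squares by normalization, regularization and projection \cite{PLK}. Linear noise gains are known for other estimators: the projection algorithm with pole placement \cite{Miller}, and the least mean square filter with LQR on a small parameter set \cite{Bartos}. For least squares itself, \cite{CGHM} proves a finite $\ell_2$ gain for scalar plants. On the negative side, bursting under insufficient excitation is classical \cite{Tsakalis}. The closest result is that of Xu and Li \cite{XuLi}, who show that bounded noise can destabilize a scalar least squares self-tuning regulator. Their construction relies on vanishing excitation and a divergent estimate, both of which our question excludes. We know of no earlier matching upper and lower bounds for a nonlinear noise gain of least squares adaptive LQR.

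The answer comes from counting jumps of the estimate. After $t$ persistently exciting samples, moving the estimate by a fixed amount at every step takes noise of size about $t$. An energy $L^2$ therefore pays for about $L^{2/3}$ consecutive jumps. We show that each jump can double the state, and that no noise achieves a larger exponent. Our contributions are as follows.
\begin{itemize}
\item For runs with bounded estimates and kernels, we bound the state at every noise level, without assuming bounded data (Theorem \ref{th:upper} and Corollary \ref{co:upper}).
\item We show that the exponents in these bounds are sharp in the worst case over plants, bounded dithers and noises (Theorems \ref{th:lower} and \ref{th:burst}, Corollary \ref{co:sharp}). In particular, the finite gain known for scalar plants does not extend to two states.
\item Given a compact convex set of stabilizable models that contains the plant, we show that projection and a slow first-order filter restore a linear gain (Theorem \ref{th:filter}).
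\end{itemize}
Section \ref{sec:setting} fixes the setting. Section \ref{sec:rls} treats RLS with unbounded data, and Section \ref{sec:main} treats the closed loop. Section \ref{sec:examples} gives the worst-case examples and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\subsubsection*{Notations:}
The Euclidean and Frobenius norms are written $|\cdot|$, and $\preceq$ is the semidefinite order. A tuple $(x,u)$ is a column vector. For a sequence, $\|w\|_{2,T}:=(\sum_{t=1}^T|w_t|^2)^{1/2}$ and $\|w\|_{\infty,T}:=\max_{t\le T}|w_t|$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on time, on the horizon $T$ or on the noise.

\section{Problem Setting and Preliminaries}\label{sec:setting}
The plant is
\begin{equation}\label{plant}
x_{t+1}=Ax_t+Bu_t+w_t=\theta d_t+w_t,\qquad \theta:=[A\ B],\quad d_t:=(x_t,u_t),\quad t\ge1,
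\end{equation}
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $n:=n_x+n_u$. The pair $(A,B)$ is unknown and stabilizable. The noise is an arbitrary sequence. We call it \emph{energy bounded} by $L$ if $\|w\|_{2,T}\le L$, and \emph{point-wise bounded} by $L$ if $\|w\|_{\infty,T}\le L$. The stage cost is $x^\top Qx+u^\top Ru$, and throughout we assume $Q\succ0$ and $R\succ0$.

\subsection{Policy Iteration}
For a model $\vartheta=[A_\vartheta\ B_\vartheta]$ and $P\succeq0$, define
\begin{align*}
\mathcal T(\vartheta,K,P)&:=Q+K^\top RK+(A_\vartheta+B_\vartheta K)^\top P(A_\vartheta+B_\vartheta K),\\
\mathcal K(\vartheta,P)&:=-(R+B_\vartheta^\top PB_\vartheta)^{-1}B_\vartheta^\top PA_\vartheta .
\end{align*}
Policy evaluation solves $P=\mathcal T(\vartheta,K,P)$ for $P$. Policy improvement replaces $K$ by $\mathcal K(\vartheta,P)$, which minimizes $\mathcal T(\vartheta,\cdot,P)$ in the semidefinite order. For stabilizable $\vartheta$, the optimal kernel $P^*(\vartheta)\succ0$ and gain $K^*(\vartheta)$ form a fixed point of these two steps and depend continuously on $\vartheta$. We omit the argument when $\vartheta=\theta$.

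\subsection{Recursive Least Squares}
Starting from $\hat\theta_0$ and $H_0\succ0$, RLS computes $\hat\theta_t=[\hat A_t\ \hat B_t]$ by
\begin{equation}\label{rls}
H_t=H_{t-1}+d_td_t^\top,\qquad \hat\theta_t=\hat\theta_{t-1}+(x_{t+1}-\hat\theta_{t-1}d_t)d_t^\top H_t^{-1}.
\end{equation}
We write $\Delta\theta_t:=\hat\theta_t-\theta$ and combine the initial error and the noise energy in
\[
\Lambda_t:=\tr(\Delta\theta_0H_0\Delta\theta_0^\top)+\|w\|_{2,t}^2 .
\]

\section{Recursive Least Squares with Unbounded Data}\label{sec:rls}
We measure excitation by the growth of the information matrix.
\begin{Assumption}[Excitation of order $\kappa\in{[0,1]}$]\label{as:exc}
For a given $\alpha>0$, $H_t\succeq\alpha(t+1)^\kappa I$ for $0\le t\le T$.
\end{Assumption}
For $\kappa=0$ this always holds with $\alpha=\lambda_{\min}(H_0)$. It holds with $\kappa=1$ if the data are \emph{persistently exciting}, meaning that $\sum_{k=t}^{t+N-1}d_kd_k^\top\succeq cI$ for some $N$ and all $t$. The weaker local persistency of \cite{SI24,SI25} also gives $\kappa=1$; see \cite[Appendix A.1]{SI25}. The number of large jumps that the noise can produce is governed by
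\begin{equation}\label{Phi}
\Phi_T:=\max_{1\le s\le T}\ \min\Big\{s,\sqrt{\Lambda_s/s^{\kappa}}\Big\}.
\end{equation}

\begin{Theorem}[RLS without a bound on the data]\label{th:rls}
Suppose that $|\Delta\theta_t|\le D$ for $0\le t\le T$, where $D>0$.
\begin{enumerate}
\item[(i)] For all $t\le T$, $\tr(\Delta\theta_tH_t\Delta\theta_t^\top)\le\Lambda_t$.
\item[(ii)] There are numbers $nD^2\ge\pi_0\ge\dots\ge\pi_T\ge0$ and $q_1,\dots,q_T$ with
\begin{equation}\label{q}
0\le q_t\le\Lambda_T,\qquad \sum_{t=1}^Tq_t\le nD\sqrt{\Lambda_T}\,\|d\|_{2,T},
\end{equation}
such that $|\Delta\theta_sd_t|^2\le2q_t+2(\pi_s-\pi_t)|d_t|^2$ for $0\le s<t\le T$.
\item[(iii)] Under Assumption \ref{as:exc}, for each $\varepsilon>0$ there is $C=C(n,D,\alpha,\varepsilon)$ such that
\[
\sum_{t=i}^j|\hat\theta_t-\hat\theta_{t-1}|\le\varepsilon(j-i+1)+C\Phi_T,\qquad 1\le i\le j\le T.
\]
\end{enumerate}
\end{Theorem}
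The proof is in Appendix \ref{ap:rls}. Item (i) is standard \cite{GS}. By item (ii), the part of the prediction error that scales with the data has coefficients of sum at most $2nD^2$, however large the noise is. In contrast, the bound on the movement of the estimate in item (iii) grows with the noise. This movement is the source of the nonlinear gain.

\section{Online Identification-based Policy Iteration}\label{sec:main}
\subsection{Algorithm Definition}
Let $\vartheta_t$ be the model passed to PI after sample $t$. Given $\hat K_1$ and a dither $\{e_t\}$, step $t$ is as follows.
\begin{enumerate}
\item Solve the evaluation equation
\begin{equation}\label{eval}
\hat P_t=\mathcal T(\vartheta_{t-1},\hat K_t,\hat P_t).
\end{equation}
\item Apply $u_t=\hat K_tx_t+e_t$, observe $x_{t+1}$ and update \eqref{rls}.
\item Set $\hat K_{t+1}=\mathcal K(\vartheta_t,\hat P_t)$.
\end{enumerate}
The on-policy ORLS+PI algorithm of \cite{SI25} is the case $\vartheta_t=\hat\theta_t$. Its \emph{exact variant} uses $\hat K_{t+1}=K^*(\hat\theta_t)$ in the third step, which is certainty-equivalent LQR.

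\begin{Assumption}[Bounded iterates]\label{as:bdd}
For given $D,\bar p>0$, $|\vartheta_t-\theta|\le D$ for $0\le t\le T$, and \eqref{eval} has a solution $0\preceq\hat P_t\preceq\bar pI$ for $1\le t\le T+1$.
\end{Assumption}
The constants $D$ and $\bar p$ may be large. The gains need not stabilize the plant, and we do not impose the ordering $\hat P_t\succeq P^*(\hat\theta_t)$ of \cite[Assumption 3]{SI25}. Some assumption is needed for the unmodified algorithm: for an unstable scalar model, one noise sample can produce $\hat B_t=0$, after which \eqref{eval} has no nonnegative solution.

\subsection{Noise-to-State Analysis of the ORLS+PI Algorithm}
PI need not be close to its fixed point when the model jumps. A one-sided estimate is enough for our purpose.
\begin{Lemma}[PI with a moving model]\label{le:pi}
Under Assumption \ref{as:bdd},
\begin{equation}\label{onesided}
\hat P_{t+1}\preceq\big(1+C|\vartheta_t-\vartheta_{t-1}|\big)\hat P_t,\qquad 1\le t\le T,
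\end{equation}
where $C$ depends only on $Q,R,D,\bar p$ and a bound on $|\theta|$. This also holds for the exact variant. If the assumption holds for all $T$ and $|\vartheta_t-\theta|=O(t^{-s})$ with $s>0$, then $|\hat P_t-P^*|+|\hat K_t-K^*|=O(t^{-s})$.
\end{Lemma}

\begin{Theorem}[Upper bound]\label{th:upper}
Let ORLS+PI or its exact variant satisfy Assumptions \ref{as:exc} and \ref{as:bdd}. Then
\begin{equation}\label{gain}
\begin{split}
\|x\|_{\infty,T+1}&\le G\big(|x_1|+\sqrt{\Lambda_T}+\|e\|_{\infty,T}\big),\\
\|x\|_{2,T+1}&\le G\big(|x_1|+\sqrt{\Lambda_T}+\|e\|_{2,T}\big),
\end{split}
\end{equation}
with $G=\exp(C(1+\Phi_T))$, where $C$ depends only on $\theta,Q,R,D,\bar p,\alpha$.
\end{Theorem}
Both results are proved in Appendix \ref{ap:upper}. We now specialize them to the two noise models.

\begin{Corollary}\label{co:upper}
In Theorem \ref{th:upper}, suppose also that $|e_t|\le\bar e$, and let $C$ depend in addition on $\bar e,x_1,\hat\theta_0,H_0$.
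\begin{enumerate}
\item[(i)] If $\|w\|_{2,T}\le L$, then
\[
\|x\|_{\infty,T+1}\le\exp\big(C(1+L)^{2/(2+\kappa)}\big).
\]
If the hypotheses hold for all $T$ and $\kappa>0$, then $(\hat\theta_t,\hat P_t,\hat K_t)\to(\theta,P^*,K^*)$ at rate $O(t^{-\kappa/2})$.
\item[(ii)] If $\|w\|_{\infty,T}\le L$ and $\kappa=1$, then
\[
|x_{T+1}|\le\|x\|_{2,T+1}\le e^{C(1+L)}\sqrt T .
\]
\end{enumerate}
\end{Corollary}
Indeed, $\Phi_T\le\Lambda_T^{1/(2+\kappa)}$ in case (i), and $\Phi_T\le\sqrt{\Lambda_0}+L$ in case (ii). The rate follows from Theorem \ref{th:rls}(i) and Lemma \ref{le:pi}. For energy bounded noise, bounded iterates thus imply the bounded data assumed in \cite{SI25}. Theorem \ref{th:burst} shows that this implication fails for point-wise bounded noise.

\subsection{Recovering a Linear Gain}
Suppose that $\theta$ lies in a known compact convex set $\Theta$ of stabilizable models. The \emph{filtered variant} makes two changes to ORLS+PI. After each update \eqref{rls}, it replaces $\hat\theta_t$ by its projection onto $\Theta$ in the norm $X\mapsto\tr(XH_tX^\top)^{1/2}$. It then passes to PI the model
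\begin{equation}\label{filter}
\vartheta_t=(1-\gamma)\vartheta_{t-1}+\gamma\hat\theta_t .
\end{equation}
It starts from $\vartheta_0=\hat\theta_0\in\Theta$ and $\hat K_1=K^*(\hat\theta_0)$.

\begin{Theorem}[Finite gain]\label{th:filter}
There is $\gamma_0=\gamma_0(\Theta,Q,R)>0$ with the following property. For $0<\gamma\le\gamma_0$, the filtered variant is well defined for every $\theta\in\Theta$, every noise and every dither, and \eqref{gain} holds for all $T$ with a constant $G=G(\Theta,Q,R,\gamma)$. If the noise has finite energy and Assumption \ref{as:exc} holds for all $T$ with $\kappa>0$, then $|\hat K_t-K^*|=O(t^{-\kappa/2})$.
\end{Theorem}
The proof is in Appendix \ref{ap:filter}. Slowing down controller changes is an old idea; see, e.g., dwell-time supervision \cite{Morse}. Theorem \ref{th:rls}(ii) makes it work for unnormalized least squares, because it also controls the predictions of outdated estimates. Unlike in \cite{Bartos}, the set $\Theta$ need not be small and the noise need not be bounded, although that work also covers time-varying plants. The next section shows that projection alone is not enough.

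\section{Worst-case Examples}\label{sec:examples}
Both examples start from the true model and the optimal gain: $\hat\theta_0=\theta$ and $\hat K_1=K^*$.

\subsection{Dependence on the Noise Level}
Consider
\begin{equation}\label{ex}
A=\begin{bmatrix}0&-2\\2&0\end{bmatrix},\quad B=\begin{bmatrix}\beta\\0\end{bmatrix},\quad Q=I,\quad R=\beta^3,\quad x_1=\begin{bmatrix}1\\0\end{bmatrix},\quad H_0=5I .
\end{equation}
The plant doubles the state and turns it by a right angle. If $\hat B$ is parallel to $x$, the model says that the input cannot reduce $Ax$ now, but can cancel the state one step later. The controller therefore waits. A noise that turns $\hat B$ by a right angle at every step makes it wait forever.

\begin{Theorem}[Exponential growth with bounded iterates]\label{th:lower}
There are $\beta,c,C>0$ and a compact convex set $\Theta$ of controllable models with the following property. Let $e_1=\dots=e_7=1$, let $e_t$ be nonincreasing and let $te_t$ be nondecreasing. Then there is a noise with
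\[
|w_t|\le\frac{C}{e_t}\sum_{k=1}^te_k^2
\]
for which ORLS+PI on \eqref{ex} satisfies, for all $t\ge1$:
\begin{enumerate}
\item[(i)] $\hat K_tx_t=0$ and $|x_t|\ge2^{t-2}$;
\item[(ii)] $\hat\theta_{t-1}\in\Theta$ and $I\preceq\hat P_t\preceq6I$;
\item[(iii)] $\sum_{k=t}^{t+2}d_kd_k^\top\succeq ce_t^2I$.
\end{enumerate}
The same statement holds for the exact variant.
\end{Theorem}
The proof is in Appendix \ref{ap:lower}. With $e_t\equiv1$, the data are persistently exciting and a linearly growing noise produces an exponentially growing state. Hence $\|x\|_{2,T}$ admits no polynomial bound in $\|w\|_{2,T}+\|e\|_{2,T}$. Projection onto $\Theta$ would never be active along this run.

To compare with Corollary \ref{co:upper}, fix $D,\bar p,\alpha$. Let $\Gamma_\kappa(L)$ be the supremum of $|x_{T+1}|$ over all horizons $T$, dithers with $|e_t|\le1$ and noises with $\|w\|_{2,T}\le L$ for which Assumptions \ref{as:exc} and \ref{as:bdd} hold on that horizon. Let $\Gamma_{\mathrm{pw}}(L)$ be the corresponding supremum of $|x_{T+1}|/\sqrt T$ for $\kappa=1$ and $\|w\|_{\infty,T}\le L$.

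\begin{Corollary}[Sharp exponents]\label{co:sharp}
Fix $\kappa\in[0,1]$ and consider \eqref{ex} with $\beta$ from Theorem \ref{th:lower}. Let $D,\bar p$ be sufficiently large and $\alpha$ sufficiently small. For ORLS+PI and for its exact variant, and for all large $L$,
\[
cL^{2/(2+\kappa)}\le\log\Gamma_\kappa(L)\le CL^{2/(2+\kappa)},\qquad cL\le\log\Gamma_{\mathrm{pw}}(L)\le CL .
\]
\end{Corollary}
The proof is in Appendix \ref{ap:sharp}. For energy bounded noise, persistent excitation thus lowers the exponent from $1$ to $2/3$, and no further.

\begin{Remark}[Two states are needed]
If $n_x=1$, the proof of Theorem \ref{th:upper} works with the fixed Lyapunov function $x^2$. The movement of the estimate then plays no role, and \eqref{gain} holds under Assumption \ref{as:bdd} with a constant $G$.
\end{Remark}

\begin{Remark}[Summable noise]
In \cite{SI25}, energy is measured by $\sum_t|w_t|$, which dominates the $\ell_2$ norm. Our upper bounds therefore apply to that class. For that norm and $\kappa=1$, Theorem \ref{th:lower} gives the exponent $1/2$, and we do not close the gap to $2/3$.
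\end{Remark}

\subsection{Dependence on Time}
The factor $\sqrt T$ in Corollary \ref{co:upper}(ii) is needed even for the single value $|x_{T+1}|$.
\begin{Theorem}[Bursts under persistent excitation]\label{th:burst}
Let $A=3/2$, $B=Q=1$, $R=1/48$, $x_1=0$ and $H_0=I$. There are a bounded dither and a noise with values in $\{0,-3/2\}$ for which ORLS+PI satisfies Assumption \ref{as:bdd} for all $T$ with fixed constants, the data are persistently exciting, and
\[
\limsup_{t\to\infty}|x_t|/\sqrt t>0 .
\]
\end{Theorem}
The proof is in Appendix \ref{ap:burst}. As in \cite{XuLi}, the noise repeatedly biases the estimate and then switches off. The additional work is to keep the iterates bounded and the data exciting throughout. The dither is constructed together with the noise.

\section{Conclusion}\label{sec:conclusion}
Bounded iterates and persistent excitation do limit the state under on-policy ORLS+PI, but only by a stretched exponential of the noise energy, with sharp exponent $2/3$ in the $\ell_2$ norm. The cause is the movement of the estimate, and on a known compact convex model set a slow filter removes it. Our lower bounds are worst-case statements that use carefully tuned noise. We leave open the exponent for summable noise, and whether the two factors in $e^{CL}\sqrt T$ can be attained together at arbitrarily late times.

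\appendix
\section{Technical Proofs}
\subsection{Proof of Theorem \ref{th:rls}}\label{ap:rls}
(i) Put $|X|_H^2:=\tr(XHX^\top)$, $\xi_t:=x_{t+1}-\hat\theta_{t-1}d_t$ and $\ell_t:=d_t^\top H_{t-1}^{-1}d_t$. Completing the square gives, for every $\vartheta$,
\[
|\vartheta-\hat\theta_{t-1}|_{H_{t-1}}^2+|x_{t+1}-\vartheta d_t|^2=|\vartheta-\hat\theta_t|_{H_t}^2+\frac{|\xi_t|^2}{1+\ell_t}.
\]
Setting $\vartheta=\theta$ and summing yields
\begin{equation}\label{energy}
|\Delta\theta_t|_{H_t}^2+\sum_{k=1}^t\frac{|\xi_k|^2}{1+\ell_k}=\Lambda_t .
\end{equation}

(ii) Write $\Lambda=\Lambda_T$. If $\Lambda=0$, all errors vanish and we take $q_t=\pi_t=0$. Otherwise define
\[
\Pi_t:=\Big(D^{-2}I+\Lambda^{-1}\sum_{k=1}^td_kd_k^\top\Big)^{-1},\qquad \pi_t:=\tr\Pi_t,\qquad q_t:=d_t^\top\Pi_td_t .
\]
Item (i) and $|\Delta\theta_s|\le D$ give $\tr(\Delta\theta_s\Pi_s^{-1}\Delta\theta_s^\top)\le2$. Since $\Pi_s\succeq\Pi_t$,
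\[
|\Delta\theta_sd_t|^2\le2d_t^\top\Pi_sd_t\le2q_t+2(\pi_s-\pi_t)|d_t|^2 .
\]
For \eqref{q} we use the usual determinant argument \cite{APS}. With $z=d_t^\top\Pi_{t-1}d_t/\Lambda$, we have $q_t/\Lambda=z/(1+z)$. This is at most $1$, and at most $\log(1+z)=\log(\det\Pi_{t-1}/\det\Pi_t)$. Hence $\sum_tq_t\le n\Lambda\log(1+D^2\|d\|_{2,T}^2/\Lambda)$, and $\log(1+y)\le\sqrt y$ gives \eqref{q}. This argument uses only item (i) and the bound $D$.

(iii) The Sherman--Morrison formula gives
\[
|\hat\theta_t-\hat\theta_{t-1}|^2=\frac{|\xi_t|^2|H_{t-1}^{-1}d_t|^2}{(1+\ell_t)^2}=\frac{|\xi_t|^2}{1+\ell_t}\tr(H_{t-1}^{-1}-H_t^{-1}).
\]
By Cauchy--Schwarz and \eqref{energy}, the sum in (iii) is at most $(\Lambda_j\tr H_{i-1}^{-1})^{1/2}\le(n\Lambda_j/(\alpha i^\kappa))^{1/2}$. It is also at most $2Dj$. For $j\le2i$ it is therefore at most $C\min\{j,\Phi_T\}$, which proves (iii) in this case.

For $j>2i$, cover $\{1,\dots,j\}$ by the blocks $\{t:2^{-m-1}j<t\le2^{-m}j\}$, $m\ge0$. By the first case, block $m$ contributes at most $C(2^{-m}j\Phi_T)^{1/2}$. The total is at most $C\sqrt{j\Phi_T}\le\varepsilon j/2+C\Phi_T/\varepsilon$, and $j/2\le j-i$. \qed

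\subsection{Proofs of Lemma \ref{le:pi} and Theorem \ref{th:upper}}\label{ap:upper}
Put $F_t:=A_{\vartheta_{t-1}}+B_{\vartheta_{t-1}}\hat K_t$, $\nu_t:=|\vartheta_t-\vartheta_{t-1}|\le2D$ and $\underline q:=\lambda_{\min}(Q)$. By \eqref{eval} and Assumption \ref{as:bdd}, $\hat K_t$ and $F_t$ are uniformly bounded, and
\begin{equation}\label{lyap}
\hat P_t\succeq\underline qI,\qquad F_t^\top\hat P_tF_t\preceq(1-\underline q/\bar p)\hat P_t,\qquad \sum_{k\ge0}(F_t^k)^\top F_t^k\preceq(\bar p/\underline q)I .
\end{equation}
Consequently, for symmetric $X$ and $a\ge0$,
\begin{equation}\label{comp}
X\preceq F_t^\top XF_t+aI\quad\Longrightarrow\quad X\preceq a(\bar p/\underline q)I .
\end{equation}

\begin{proof}[Proof of Lemma \ref{le:pi}]
Since $\hat K_{t+1}$ minimizes $\mathcal T(\vartheta_t,\cdot,\hat P_t)$, every $K$ satisfies
\begin{equation}\label{greedy}
\hat P_{t+1}\preceq\mathcal T(\vartheta_t,K,\hat P_t)+F_{t+1}^\top(\hat P_{t+1}-\hat P_t)F_{t+1}.
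\end{equation}
The map $\mathcal T$ is Lipschitz on bounded sets, so $\mathcal T(\vartheta_t,\hat K_t,\hat P_t)\preceq\hat P_t+C\nu_tI$. Taking $K=\hat K_t$ and using \eqref{comp} gives $\hat P_{t+1}-\hat P_t\preceq C\nu_tI$, and hence \eqref{onesided}. For the exact variant, apply \eqref{comp} instead to
\[
\hat P_{t+1}\preceq\mathcal T(\vartheta_t,\hat K_t,\hat P_{t+1})\preceq\hat P_t+F_t^\top(\hat P_{t+1}-\hat P_t)F_t+C\nu_tI .
\]

For the rate, take $K=K^*$ in \eqref{greedy}. With the Schur matrix $F_*:=A+BK^*$,
\[
\hat P_{t+1}-P^*\preceq F_*^\top(\hat P_t-P^*)F_*+C(\nu_t+|\vartheta_t-\theta|)I .
\]
For the exact variant this holds with $\hat P_{t+1}$ on both sides. In either case, iteration gives $\hat P_t-P^*\preceq O(t^{-s})I$. Conversely,
\[
P^*\preceq\mathcal T(\theta,\hat K_{t+1},P^*)\preceq\mathcal T(\vartheta_t,\hat K_{t+1},P^*)+C|\vartheta_t-\theta|I .
\]
Subtracting \eqref{eval} at time $t+1$ and using \eqref{comp} gives $P^*-\hat P_{t+1}\preceq C|\vartheta_t-\theta|I$. The rate for $\hat K_t$ follows because $\mathcal K$ is locally Lipschitz.
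\end{proof}

The next lemma is a version of the classical stability argument for systems that vary slowly on average \cite{Kreis}.
\begin{Lemma}\label{le:plant}
Let Assumption \ref{as:bdd} hold. There are $\varepsilon_0,C>0$, depending only on $Q,R,D,\bar p$ and a bound on $|\theta|$, with the following property. Suppose that $q_t$ satisfies \eqref{q}, that $\delta_t\ge0$, and that for all $t\le T$ and $1\le i\le j\le T$,
\[
|(\vartheta_{t-1}-\theta)d_t|^2\le2q_t+\delta_t|d_t|^2,\qquad \sum_{k=1}^T\delta_k\le Z,\qquad \sum_{k=i}^j\nu_k\le\varepsilon_0(j-i+1)+Z .
\]
Then \eqref{gain} holds with $G=e^{C(1+Z)}$.
\end{Lemma}
\begin{proof}
Let $W_t:=x_t^\top\hat P_tx_t$ and $f_t:=q_t+|w_t|^2+|e_t|^2$. We have $|d_t|^2\le C(W_t+|e_t|^2)$ and
\[
x_{t+1}=F_tx_t+B_{\vartheta_{t-1}}e_t+w_t-(\vartheta_{t-1}-\theta)d_t .
\]
By \eqref{lyap}, Young's inequality and \eqref{onesided}, there are $\rho\in(0,1)$ and $C_1>0$ such that
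\[
W_{t+1}\le\rho^2e^{C_1(\nu_t+\delta_t)}W_t+C(1+Z)f_t .
\]
Choose $\varepsilon_0:=C_1^{-1}\log(1/\rho)$. The product of any $l$ consecutive coefficients of $W_t$ is then at most $\rho^le^{2C_1Z}$. Thus
\[
|x_{t+1}|^2\le G_1\Big(\rho^t|x_1|^2+\sum_{k=1}^t\rho^{t-k}f_k\Big),\qquad G_1:=e^{C(1+Z)} .
\]
Since $f_k\le2\Lambda_T+\|e\|_{\infty,T}^2$, the first bound in \eqref{gain} follows. Summing over $t$ and using \eqref{q} gives
\[
\|x\|_{2,T+1}^2\le CG_1\big(|x_1|^2+\Lambda_T+\|e\|_{2,T}^2+\sqrt{\Lambda_T}\,\|x\|_{2,T+1}\big).
\]
Solving this quadratic inequality gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Use Theorem \ref{th:rls}(ii) with $s=t-1$ and $\delta_t=2(\pi_{t-1}-\pi_t)$, and Theorem \ref{th:rls}(iii) with $\varepsilon=\varepsilon_0$. Lemma \ref{le:plant} then applies with $Z=2nD^2+C\Phi_T$.
\end{proof}

\subsection{Proof of Theorem \ref{th:filter}}\label{ap:filter}
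Let $D>0$ bound the diameter of $\Theta$, and let $\gamma<1$. By convexity, $\vartheta_t\in\Theta$ and $\nu_t\le\gamma D$.

We first verify Assumption \ref{as:bdd}. If $F=A_\vartheta+B_\vartheta K$ is Schur, completing the square shows that the kernel $P_K$ of $K$ satisfies
\[
P_K-P^*(\vartheta)=\sum_{k\ge0}(F^k)^\top(K-K^*(\vartheta))^\top\big(R+B_\vartheta^\top P^*(\vartheta)B_\vartheta\big)(K-K^*(\vartheta))F^k .
\]
By compactness, the following therefore holds for a sufficiently small $r>0$ and all $\vartheta\in\Theta$. If $|P-P^*(\vartheta)|\le2r$, then $K=\mathcal K(\vartheta,P)$ stabilizes $\vartheta$ and $|P_K-P^*(\vartheta)|\le Cr^2\le r$. By uniform continuity, we can choose $\gamma_0$ so that $|P^*(\vartheta_t)-P^*(\vartheta_{t-1})|\le r$. Induction from $\hat P_1=P^*(\vartheta_0)$ gives $|\hat P_{t+1}-P^*(\vartheta_t)|\le r$ for all $t$. So Assumption \ref{as:bdd} holds with $\bar p=\max_\Theta|P^*(\cdot)|+r$. Decrease $\gamma_0$ so that also $\gamma_0D\le\varepsilon_0$.

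The projection does not increase $|\Delta\theta_t|_{H_t}$, so items (i) and (ii) of Theorem \ref{th:rls} remain valid. Extend $\hat\theta_s$ and $\pi_s$ to $s<0$ by their values at $0$. Then $\vartheta_{t-1}=\sum_{j\ge0}\gamma(1-\gamma)^j\hat\theta_{t-1-j}$, and Jensen's inequality gives
\[
|(\vartheta_{t-1}-\theta)d_t|^2\le2q_t+\delta_t|d_t|^2,\qquad \delta_t:=2\sum_{j\ge0}\gamma(1-\gamma)^j(\pi_{t-1-j}-\pi_t).
\]
Since $\sum_{t=1}^T(\pi_{t-1-j}-\pi_t)\le(j+1)nD^2$, Lemma \ref{le:plant} applies with $Z=2nD^2/\gamma$.

Under the additional hypotheses, item (i) gives $|\Delta\theta_t|=O(t^{-\kappa/2})$. The filter preserves this rate, and Lemma \ref{le:pi} transfers it to $\hat K_t$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{ap:lower}
In this proof, constants are independent of $\beta$ and of the dither, and $\beta$ is sufficiently small. Let $\bi=(1,0)$, $\bj=(0,1)$ and $J=A/2$. Put $U_t=I$ for even $t$ and $U_t=J$ for odd $t$, so that $J^t=\pm U_t$.

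Let $E_t:=\sum_{k\le t}e_k^2$ and $\omega_t:=E_t/e_t\ge1$. The hypotheses give $e_k\le(t/k)e_t$ for $k\le t$, and $\omega_k\le(k/t)^2\omega_t$ for $k\ge t$. Hence
\begin{equation}\label{sums}
\omega_t\le t^2,\qquad \sum_{k\le t}2^ke_k\le C2^te_t,\qquad \sum_{k\ge t}2^{-k}\omega_k\le C2^{-t}\omega_t .
\end{equation}
Let $\mathcal X$ be the set of sequences $(y_t,\phi_t)_{t\ge1}$ in $\mathbb R^2\times\mathbb R$ with
\[
y_1=\bi,\qquad |y_t-\bi|\le\beta^{2/3},\qquad |\phi_t|\le\beta^{1/3}.
\]
This set is convex, and compact in the product topology. Here $y_t$ will be the rescaled state and $\phi_t$ the tilt of $\hat B_t$. We call $y_t\equiv\bi$, $\phi_t\equiv0$ the \emph{nominal} sequence. We construct a continuous map $(y,\phi)\mapsto(y',\phi')$ of $\mathcal X$ into itself whose fixed points are runs of the algorithm.

\paragraph{Step 1: the direction of the RLS update.}
Given $(y,\phi)\in\mathcal X$, put $x_t:=A^{t-1}y_t$, $d_t:=(x_t,e_t)$ and
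\[
H_t=5I+\sum_{k\le t}d_kd_k^\top=:\begin{bmatrix}M_t&s_t\\s_t^\top&5+E_t\end{bmatrix}.
\]
Define $h_t:=M_t^{-1}s_t$, $\sigma_t:=5+E_t-s_t^\top h_t\in[5,5+E_t]$ and
\[
\eta_t:=e_t-h_{t-1}^\top x_t,\qquad m_t:=M_{t-1}^{-1}x_t/\eta_t,\qquad v_t:=\sigma_{t-1}m_t-h_{t-1}.
\]
For the nominal sequence, $x_t$ lies on a coordinate axis, $M_{t-1}\succeq4^{t-3}I$ is diagonal, and
\[
s_{t-1}^\top x_t=|x_t|^2\sum_{1\le j<t/2}(-1/4)^je_{t-2j}\le0 .
\]
The sign holds because the terms alternate and decrease in size, as $e_{k-2}\le3e_k$ for $k\ge3$. So nominally $\eta_t\ge e_t$.

On $\mathcal X$, the quantities $x_t$, $M_{t-1}$ and $s_{t-1}$ differ from their nominal values by at most $C\beta^{2/3}$ times $2^t$, $4^t$ and $2^te_t$, respectively. It follows that
\[
|M_{t-1}^{-1}|\le C4^{-t},\qquad \eta_t\ge e_t/2,\qquad |v_t|\le C2^{-t}\omega_t,
\]
and that $v_t$ differs from its nominal value by at most $C\beta^{2/3}2^{-t}\omega_t$.

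Block multiplication gives $H_{t-1}(v_t,1)=(\sigma_{t-1}/\eta_t)d_t$. Therefore
\begin{equation}\label{dir}
H_t(v_t,1)=g_td_t,\qquad g_t:=\sigma_{t-1}/\eta_t+x_t^\top v_t+e_t,\qquad |g_t|\le C\omega_t .
\end{equation}
The two block rows of \eqref{dir} give $v_t=g_tM_t^{-1}x_t-h_t$ and $g_t(e_t-h_t^\top x_t)=\sigma_t$. With $\ell=x_t^\top M_{t-1}^{-1}x_t$, Sherman--Morrison gives $M_t^{-1}x_t=M_{t-1}^{-1}x_t/(1+\ell)$ and $e_t-h_t^\top x_t=\eta_t/(1+\ell)$. Hence $v_t=\sigma_tm_t-h_t$, and
\begin{equation}\label{z}
z_t:=v_t-v_{t+1}=\sigma_t(m_t-m_{t+1}).
\end{equation}

\paragraph{Step 2: making $\hat A_t$ return to $A$.}
Put $b_0:=\bi$ and $b_t:=\mu_tU_t(1,\phi_t)$, with $\mu_t=1$ for $t\ge7$. We choose $\mu_1,\dots,\mu_6$ so that
\begin{equation}\label{moment}
\sum_{t\ge1}(b_t-b_{t-1})v_t^\top=0,\qquad\text{equivalently}\qquad \sum_{t\ge1}b_tz_t^\top=\bi v_1^\top .
\end{equation}
For the nominal sequence, \eqref{moment} reads $\sum_{t\text{ even}}\mu_tz_t=v_1$ and $\sum_{t\text{ odd}}\mu_tz_t=0$. Also, $m_t=x_t/n_t$ for $t\le7$, where $n_t$ is the diagonal entry of $M_{t-1}$ along $x_t$ minus $s_{t-1}^\top x_t$. Explicitly,
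\[
(n_1,\dots,n_7)=(5,5,10,25,70,265,1110).
\]
By \eqref{z}, the nominal $z_1,\dots,z_6$ are fixed positive multiples of
\[
(1,-2),\quad(1,1),\quad(-5,4),\quad(-5,-7),\quad(53,-28),\quad(53,111).
\]
Both $\{z_1,z_3\}$ and $\{z_2,z_4\}$ are bases, so the nominal equations determine $\mu_1,\dots,\mu_4$ uniquely for any $\mu_5,\mu_6$. Moreover,
\[
12(1,-2)+13(-5,4)+(53,-28)=0,\qquad 92(1,1)+29(-5,-7)+(53,111)=0 .
\]
Adding large multiples of these positive relations gives a nominal solution with $\mu_1,\dots,\mu_6\in[2,C]$.

Fix these values of $\mu_5,\mu_6$. On $\mathcal X$, \eqref{moment} is a linear system of four equations for $\mu_1,\dots,\mu_4$. Its data are continuous, since the series converge uniformly, and lie within $C\beta^{1/3}$ of the nominal data. It therefore has a unique solution, continuous on $\mathcal X$, and $1\le\mu_t\le\bar\mu$ for an absolute constant $\bar\mu$.

\paragraph{Step 3: the estimates and the noise.}
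Define
\[
\hat A_t:=A+\beta\sum_{k=1}^t(b_k-b_{k-1})v_k^\top,\qquad \hat B_t:=\beta b_t,\qquad w_t:=\beta g_t(b_t-b_{t-1})+(\hat\theta_{t-1}-\theta)d_t .
\]
Then $\hat\theta_0=\theta$. By \eqref{moment}, $\hat A_{t-1}-A$ is minus the tail of its series. So \eqref{sums} gives
\[
|\hat A_{t-1}-A|\le C\beta2^{-t}\omega_t\le C\beta,\qquad |w_t|\le C\beta\omega_t .
\]
Set $y'_t:=\bi+\sum_{k=1}^{t-1}A^{-k}(Be_k+w_k)$. Then $|y'_t-\bi|\le C\beta\le\beta^{2/3}$.

\paragraph{Step 4: policy iteration in the rotating frame.}
Let $\bar S:=\diag(1,5)$. For $(S,\mathsf A,y,r)$ near $(\bar S,2J,\bi,0)$, with $S$ symmetric, define
\[
\varphi(S,\mathsf A,y):=-\frac{\bi^\top S\mathsf Ay}{\bj^\top S\mathsf Ay},\qquad \mathsf b:=(1,\varphi),\qquad \mathsf k:=-\frac{\mathsf b^\top S\mathsf A}{r+\mathsf b^\top S\mathsf b},\qquad \mathsf F:=\mathsf A+\mathsf b\mathsf k .
\]
The choice of $\varphi$ makes $\mathsf ky=0$. Let $X$ solve $X=I+r\mathsf k^\top\mathsf k+\mathsf F^\top X\mathsf F$, and put $\Psi(S,\mathsf A,y,r):=J^\top XJ$.

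At $(\mathsf A,y,r)=(2J,\bi,0)$ we have $\varphi=-S_{12}/S_{22}$ and $\mathsf b^\top S\bj=0$. Thus $I-\mathsf b\mathsf b^\top S/(\mathsf b^\top S\mathsf b)$ is the projection onto $\bj$ along $\mathsf b$. This gives
\[
\mathsf F=2\bj\mathsf b^\top,\qquad X=I+\frac{4\mathsf b\mathsf b^\top}{1-4\varphi^2},\qquad \Psi=I+\frac4{1-4\varphi^2}\begin{bmatrix}\varphi^2&-\varphi\\-\varphi&1\end{bmatrix}.
\]
At $S=\bar S$ the matrix $\mathsf F$ is nilpotent, so nearby $\mathsf F$ is Schur and $\Psi$ is smooth. At the base point, $\Psi=\bar S$, and the derivative with respect to $S$ is $Y\mapsto\frac45Y_{12}(\bi\bj^\top+\bj\bi^\top)$, which has norm $4/5$. Hence, in a fixed neighborhood,
\begin{equation}\label{contr}
|\Psi(S,\mathsf A,y,r)-\bar S|\le\tfrac9{10}|S-\bar S|+C\big(|\mathsf A-2J|+|y-\bi|+|r|\big).
\end{equation}

The Riccati solution of \eqref{ex} is $P^*=\diag(p_1,p_2)$, where $p_1,p_2>0$ solve $p_1=1+4p_2$ and $p_2=1+4\beta p_1/(\beta+p_1)$. So $K^*x_1=0$, and $S_1:=J^\top P^*J$ satisfies $|S_1-\bar S|\le C\beta$. With $\mathsf A_t:=U_t^\top\hat A_tU_t$, define
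\[
S_{t+1}:=\Psi(S_t,\mathsf A_t,y_{t+1},\beta/\mu_t^2),\qquad \phi'_t:=\varphi(S_t,\mathsf A_t,y_{t+1}).
\]
Induction with \eqref{contr} gives $|S_t-\bar S|\le C\beta^{2/3}$ for all $t$. Therefore $|\phi'_t|\le C\beta^{2/3}\le\beta^{1/3}$.

\paragraph{Step 5: a fixed point is a run.}
The map $(y,\phi)\mapsto(y',\phi')$ sends $\mathcal X$ into itself, and each of its coordinates is continuous. By the Schauder--Tychonoff theorem it has a fixed point. There, $y=y'$ means that $x_{t+1}=\theta d_t+w_t$. Hence $x_{t+1}-\hat\theta_{t-1}d_t=\beta g_t(b_t-b_{t-1})$, and \eqref{dir} shows that $\hat\theta_t$ obeys \eqref{rls}.

We claim that PI, driven by these estimates, gives $U_t^\top\hat P_tU_t=S_t$ and $\hat K_tx_t=0$. This holds for $t=1$. Suppose that it holds at $t$, and evaluate the quantities of Step 4 at $(S_t,\mathsf A_t,y_{t+1},\beta/\mu_t^2)$. Since $\phi_t=\phi'_t$, we have $\hat B_t=\beta\mu_tU_t\mathsf b$. With $R=\beta^3$, improvement and evaluation give
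\[
\hat K_{t+1}U_t=\mathsf k/(\beta\mu_t),\qquad U_t^\top\hat P_{t+1}U_t=X .
\]
Since $U_{t+1}=\pm U_tJ$ and $x_{t+1}=\pm2^tU_ty_{t+1}$, the claim holds at $t+1$. Thus $u_t=e_t$, and the constructed sequences are the run of ORLS+PI under the noise $w$.

Item (i) and the bounds on $\hat P_t$ follow. For $\Theta$, take all $[\tilde A\ \beta b]$ with $|\tilde A-A|\le1$, $|b|\le2\bar\mu$ and $(\bi+\bj)^\top b\ge1/2$. This set is compact and convex and contains all the estimates. For unit $z$ we have $(Jz)^\top\tilde Az\ge1$, so $\tilde A$ has no real eigenvector. Since $b\ne0$, every model in $\Theta$ is controllable.

For (iii), write $[d_t\ d_{t+1}\ d_{t+2}]=\diag(A^{t-1},e_t)\,Y_t$. The columns of $Y_t$ are within $C\beta^{2/3}$ of $(1,0,1)$, $(0,2,e_{t+1}/e_t)$ and $(-4,0,e_{t+2}/e_t)$. These three vectors are bounded and have determinant $8+2e_{t+2}/e_t\ge8$. Thus $Y_tY_t^\top\succeq cI$, which gives (iii).

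\paragraph{The exact variant.}
Only the definition of $\phi'_t$ changes. For $\mathsf b=(1,\phi)$, consider the Riccati equation
\[
X=I+\mathsf A^\top\Big(X-\frac{X\mathsf b\mathsf b^\top X}{r+\mathsf b^\top X\mathsf b}\Big)\mathsf A .
\]
At $(\mathsf A,r)=(2J,0)$ it is solved by $X=I+4\mathsf b\mathsf b^\top/|\mathsf b|^2$, with nilpotent closed loop. The implicit function theorem gives a smooth stabilizing solution near $(\mathsf A,\phi,r)=(2J,0,0)$. Its gain annihilates $y$ exactly when $\mathsf b^\top X\mathsf Ay=0$. At $(\mathsf A,y,r)=(2J,\bi,0)$ this expression equals $10\phi$. So the equation has a smooth local solution $\phi=\tilde\varphi(\mathsf A,y,r)$ that vanishes at that point. Put $\phi'_t:=\tilde\varphi(\mathsf A_t,y_{t+1},\beta/\mu_t^2)$. Again $|\phi'_t|\le C\beta^{2/3}$. At a fixed point, $K^*(\hat\theta_t)x_{t+1}=0$ and $U_t^\top\hat P_{t+1}U_t=X$ is close to $\diag(5,1)$. The rest is unchanged. \qed

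\subsection{Proof of Corollary \ref{co:sharp}}\label{ap:sharp}
The upper bounds follow from Corollary \ref{co:upper}. For the lower bounds we use the runs of Theorem \ref{th:lower}. They satisfy Assumption \ref{as:bdd} and $|x_{T+1}|\ge2^{T-1}$.

For $\kappa>0$, take $e_t=\min\{1,(7/t)^{(1-\kappa)/2}\}$. Item (iii) gives $H_t\succeq(5+c\lfloor t/3\rfloor e_t^2)I$, so Assumption \ref{as:exc} holds for small $\alpha$. Moreover, $|w_t|\le Ct^{(1+\kappa)/2}$. For $\kappa=0$, take $e_t=\min\{1,\max\{7/t,T^{-1/2}\}\}$. Then $E_T\le C$, and $|w_t|\le C\sqrt T$ for $t\le T$. In both cases $\|w\|_{2,T}^2\le CT^{2+\kappa}$, so $T=\lfloor cL^{2/(2+\kappa)}\rfloor$ is admissible.

For $\Gamma_{\mathrm{pw}}$, take $e_t\equiv1$. Then $|w_t|\le Ct$, and $T=\lfloor cL\rfloor$ is admissible. \qed

\subsection{Proof of Theorem \ref{th:burst}}\label{ap:burst}
The run consists of cycles. Each starts at $x=0$ and has four parts. A prescribed input is realized by setting $e_t=u_t-\hat K_tx_t$.
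\begin{enumerate}
\item \emph{Quiet samples.} Repeat $m$ times the following pair: $d=(0,1)$ with $w=0$, then $d=(1,0)$ with $w=-3/2$. Both samples fit the model $\theta^\circ:=[0\ 1]$ exactly.
\item \emph{Kick.} Apply $u=16$ with $w=0$.
\item \emph{Free samples.} Keep $w_t=0$ and choose $e_t\in\{-2,0,2\}$ so that $|x_{t+1}|\ge1$ and $|\det[d_{t-1}\ d_t]|\ge|x_{t-1}|$. Each condition excludes at most an open interval of length $2$ for $e_t$, so a choice exists.
\item \emph{Reset.} As soon as $|x_t|\le5$, apply $u_t=-3x_t/2$ with $w_t=0$ instead.
\end{enumerate}

\paragraph{The iterates are bounded.}
Let $N_t^\circ=\diag(a_1,a_2)$ be the sum of $d_kd_k^\top$ over quiet samples up to time $t$, and put $N_t:=H_t-N_t^\circ$. All other samples fit $\theta=\hat\theta_0$ exactly, so
\begin{equation}\label{normal}
(\hat\theta_t-\theta^\circ)N_t^\circ+(\hat\theta_t-\theta)N_t=0 .
\end{equation}
Hence $(\hat\theta_t-\theta^\circ)N_t^\circ(\hat\theta_t-\theta)^\top\le0$. We have $1\le a_1\le a_2$ for $t\ge2$, and $\hat\theta_t=\theta$ for $t\le1$. It follows that $\hat A_t(\hat A_t-3/2)+(\hat B_t-1)^2\le0$, so $0\le\hat A_t\le3/2$ and $1/4\le\hat B_t\le7/4$. Whenever $\hat P_t\ge1$,
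\[
|\hat K_{t+1}|\le4\hat A_t\le6,\qquad |F_{t+1}|=\frac{\hat A_tR}{R+\hat B_t^2\hat P_t}\le\frac12,\qquad 1\le\hat P_{t+1}\le\frac73 .
\]
The same bounds hold for $K^*$ and $P^*$. By induction, Assumption \ref{as:bdd} holds for all $T$, and $|e_t|\le38$.

\paragraph{Consecutive samples are exciting.}
For two consecutive quiet samples, $d_{t-1}d_{t-1}^\top+d_td_t^\top=I$. For two consecutive free samples, $|x_{t-1}|\ge1$ and $|d_{t-1}|+|d_t|\le C|x_{t-1}|$. The determinant condition then gives $d_{t-1}d_{t-1}^\top+d_td_t^\top\succeq cI$.

\paragraph{Each cycle contains a burst.}
Choose $m$ so large that the earlier cycles took at most $m$ steps and $\tr N_t\le m/48$ just after the kick. From then on $H_t\succeq mI$. By \eqref{normal}, $\hat\theta_t-\theta^\circ=(\theta-\theta^\circ)N_tH_t^{-1}$, so $\hat A_t\le3\tr N_t/(2m)$. As long as $\tr N_{t-1}\le m/24$, a free sample therefore has $|\hat K_t|\le1/4$ and, starting from $x=16$,
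\[
|x_{t+1}|\ge\tfrac54|x_t|-2\ge\tfrac98|x_t| .
\]
The first time $\tau$ with $\tr N_\tau>m/24$ thus occurs within $O(\log m)$ free samples, and $\tau\le4m$ for large $m$. These samples contribute at least $m/48$ to $\tr N_\tau$. By geometric growth, they contribute at most $C|x_\tau|^2$. Hence $|x_\tau|\ge c\sqrt\tau$, with $c$ independent of the cycle.

\paragraph{Each cycle ends.}
If the free samples continued forever, $N_t^\circ$ would stay fixed and $\lambda_{\min}(N_t)$ would tend to infinity. Then \eqref{normal} gives $\hat\theta_t\to\theta$, so $|A+B\hat K_t|\le1/2+o(1)$ and $\limsup_t|x_t|\le4$. This triggers the reset, a contradiction.

There are therefore infinitely many bursts. Each quiet part and each free part has at least two samples. Any four consecutive samples thus include two consecutive quiet ones or two consecutive free ones, so the data are persistently exciting. \qed

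\end{document}
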